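# A Bernstein–von Mises Theorem for Arbitrary Simulator-based Models via the MMD Posterior Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MMD posterior bootstrap is a Bayesian method for misspecified simulators whose error bounds need no assumptions on the model. Existing justifications of its credible sets, in contrast, need identifiability, a smooth objective and an invertible Hessian. We remove these conditions. For any Hölder continuous kernel on a bounded domain, any model, and almost every data-generating distribution, the centred kernel mean embedding of the fitted model is asymptotically normal at rate $\sqrt n$, and the posterior has the same Gaussian limit. Credible sets have asymptotically exact coverage whenever this limit is not a point mass. The model may be non-identifiable, infinite-dimensional or discontinuous in its parameter. The result extends to any loss with more than $d$ derivatives in a $d$-dimensional observation, and this threshold is sharp. The proof rests on a dimension-free maximal inequality for convex functions.

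## 1 INTRODUCTION

The spread of a posterior is meant to describe the error of the fitted model. Under misspecification, the standard Bayesian posterior generally fails to do this. The posterior bootstrap instead minimises a loss under randomly reweighted data (Lyddon et al., 2018; Fong et al., 2019). Dellaporta et al. (2022) brought this idea to simulators through the maximum mean discrepancy (MMD), and proved generalisation, consistency and robustness bounds that hold for every model.

Those bounds do not say whether credible sets are calibrated. For that, one has to appeal to classical asymptotics, which assume a unique minimiser and a locally quadratic objective. Such assumptions can rarely be checked for a simulator, and they are often false. Parameters may be redundant, the best fit may lie on a boundary, and the code may contain discrete branches.

This paper shows that, for almost every data-generating distribution, no such assumption is needed. We prove a central limit theorem for the fitted model, a matching Bernstein–von Mises theorem, and a coverage guarantee, all for the unmodified algorithm. We also show that a small random penalty gives these conclusions, for the parameter itself, at every data-generating distribution with a bounded density.

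The explanation is that smoothness of the loss in the *observation* can replace smoothness in the *parameter*. A kernel provides enough of the former whatever the simulator does. We also identify how much is needed: more than $d$ derivatives, which is twice the number required for a uniform central limit theorem.

Section 2 reviews the method and earlier work, and Section 3 defines the credible sets. Section 4 states the results and Section 5 gives examples. All proofs are in Appendix B.

## 2 BACKGROUND

We observe $x_{1:n}$, drawn independently from $\mathbb P^*$ on a space $\mathcal X$, with empirical measure $\mathbb P_n$. We write $\mathbb Pf=\int f\,d\mathbb P$. A model is any family $\{\mathbb P_\theta:\theta\in\Theta\}$ of distributions on $\mathcal X$.

### 2.1 The MMD Posterior Bootstrap

Under a Dirichlet process prior $\mathrm{DP}(\alpha,\mathbb F)$, a posterior draw has the form

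$$\mathbb P=\frac1{\Omega_n}\Big(\omega_0\tilde{\mathbb P}+\sum_{i=1}^n\omega_i\delta_{x_i}\Big),\qquad \Omega_n=\sum_{i=0}^n\omega_i. \tag{1}$$

Here $\omega_{1:n}$ are standard exponential, $\omega_0\sim\mathrm{Gamma}(\alpha,1)$, and $\tilde{\mathbb P}$ is a random distribution supported on draws from $\mathbb F$. These are independent of each other and of the data. The finite Dirichlet approximation used by Dellaporta et al. (2022) also has this form.

For a loss $l_\theta=l(\cdot,\theta)$, a posterior draw $\tilde\theta_n$ minimises $\mathbb Pl_\theta$, and the point estimator $\hat\theta_n$ minimises $\mathbb P_nl_\theta$. For a kernel $k$ with reproducing kernel Hilbert space $\mathcal H_k$, the MMD corresponds to

$$l(x,\theta)=\|\mu_\theta\|_{\mathcal H_k}^2-2\mu_\theta(x),\qquad \mu_\theta=\int k(\cdot,y)\,\mathbb P_\theta(dy). \tag{2}$$

Indeed, $\mathbb Pl_\theta$ and $\mathrm{MMD}^2(\mathbb P,\mathbb P_\theta)$ differ by a term free of $\theta$.

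### 2.2 Calibration of Bootstrap Methods

Briol et al. (2019) prove asymptotic normality of minimum MMD estimators in smooth models with an invertible Hessian. Lyddon et al. (2019) and Pompe (2021) study the posterior bootstrap under similar conditions. Cheng and Huang (2010) allow nuisance functions, and Spokoiny and Zhilova (2015) allow growing dimension, but both keep a locally quadratic structure.

Without that structure the bootstrap can fail, for instance on boundaries (Andrews, 2000) or under cube-root asymptotics (Cattaneo et al., 2020). Takatsu and Kuchibhotla (2025) obtain confidence sets for very general irregular problems by sample splitting. Their sets are typically conservative and do not come from a posterior.

### 2.3 Generic Differentiability

The closest ideas to ours come from convex analysis. By Alexandrov's theorem, a convex function on $\mathbb R^m$ is twice differentiable almost everywhere. Asplund (1973) used it to show that projection onto any closed subset of $\mathbb R^m$ is differentiable almost everywhere. Generic linear perturbations also regularise semialgebraic problems (Drusvyatskiy et al., 2016), which leads to central limit theorems in nonsmooth optimisation (Davis et al., 2024).

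These results are finite-dimensional, whereas sampling noise perturbs an MMD objective in infinitely many directions. The direct analogue of Alexandrov's theorem fails in Hilbert space (Borwein and Noll, 1994). Versions for spaces carrying a measure (Bogachev and Goldys, 2006) concern directions along which that measure is differentiable, and sampling noise need not lie in these directions. Lemma 8 supplies the missing control.

## 3 METHODOLOGY

Define the population and empirical excess losses

$$\mathcal E(\theta)=\mathbb P^*l_\theta-\inf_{\theta'}\mathbb P^*l_{\theta'},\qquad \mathcal E_n(\theta)=\mathbb P_nl_\theta-\inf_{\theta'}\mathbb P_nl_{\theta'}.$$

Since $\Theta$ has no structure, we take credible sets to be sublevel sets of the objective, as Chen et al. (2018) do for quasi-posteriors.

> **Algorithm 1: Credible set of level $1-\delta$**
>
> 1. Draw $\tilde\theta_n$ repeatedly from the posterior bootstrap.
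> 2. Let $\hat q_n$ be the posterior $(1-\delta)$-quantile of $\mathcal E_n(\tilde\theta_n)$.
> 3. Return $\mathcal C_n(\eta)=\{\theta:\mathcal E_n(\theta)\le\hat q_n+\eta/n\}$.

The credible set itself is $\mathcal C_n(0)$, and $\eta\ge0$ is an optional slack. For the loss (2), the algorithm simply ranks parameters by $\mathrm{MMD}(\mathbb P_n,\mathbb P_\theta)$. It needs no derivatives and is invariant under reparametrisation.

## 4 THEORY

Call a subset of a Hilbert space *small* if, for some $K$ and some $\gamma\in(0,2)$, it can be covered by $\exp(K\epsilon^{-\gamma})$ balls of radius $\epsilon$ for every $\epsilon>0$.

**Standing Assumption 1.** *There is a separable Hilbert space $\mathcal H$ such that*

$$l(x,\theta)=c(\theta)-\langle a(x),b(\theta)\rangle_{\mathcal H},$$

*where $a$ is measurable, $c$ is bounded, and the sets $A=a(\mathcal X)$ and $B=b(\Theta)$ are small.*

This asks nothing of the way in which $b$ and $c$ depend on $\theta$. On bounded domains it holds automatically for the usual kernels.

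**Proposition 2.** *Standing Assumption 1 holds in each of the following cases.*

1. *The loss is (2), $\mathcal X\subset\mathbb R^d$ is bounded, $k$ is Hölder continuous, and the model is arbitrary.*
2. *The loss is (2), $\mathcal X=\mathbb R^d$, $k$ is Gaussian, and $\sup_\theta\int|y|^\nu\,\mathbb P_\theta(dy)<\infty$ for some $\nu>0$.*
3. *$\mathcal X=[0,1]^d$, and the loss satisfies $\sup_\theta\|l_\theta\|_{C^s}<\infty$ for some $s>d$.*

We add the limit points of the pairs $(b(\theta),c(\theta))$ to $\Theta$. This changes no infimum and ensures that a population minimiser $\theta^*$ exists. Next, fix an arbitrary reference distribution $\mathbb P_0$. Algorithm 1 does not use it.

**Standing Assumption 3.** *$\mathbb P^*$ has a bounded density $p$ with respect to $\mathbb P_0$. The prior is fixed, and $\mathbb F\ll\mathbb P_0$ if $\alpha>0$. The variables $\hat\theta_n$ and $\tilde\theta_n$ are measurable and minimise their objectives to within $o_P(1/n)$.*

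Throughout, $o_P$ refers to the joint law of the data and the posterior draw.

To define "almost every", let $C$ be the covariance operator of $a$ under $\mathbb P_0$, with orthonormal eigenbasis $(e_j)$. For independent standard normal $\xi_j$, set

$$W(x)=\sum_j\xi_j\langle a(x)-\mathbb P_0a,\,e_j\rangle .$$

Almost surely, this series converges uniformly to a bounded function with $\mathbb P_0W=0$. In case 1 of Proposition 2, $W$ is the Gaussian process with covariance $k$, minus its $\mathbb P_0$-average.

We say that a property holds for **almost every** $\mathbb P^*$ if the following is true for every bounded $p_0$ with $\mathbb P_0p_0=1$ and every $\tau>0$: with probability one, if $p=p_0+\tau W$ is nonnegative, then $\mathbb P^*=p\,\mathbb P_0$ has the property. This is the notion of prevalence (Hunt et al., 1992), with $W$ as the probe. Taking $p_0=1$ shows that an arbitrarily small random perturbation of *any* distribution has the property.

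### 4.1 Bernstein–von Mises Theorem

**Theorem 4.** *For almost every $\mathbb P^*$, all population minimisers $\theta^*$ have the same loss function outside a fixed $\mathbb P_0$-null set, and there is a mean-zero $\chi\in L^2(\mathbb P^*;\ell^2)$ with the following properties. Put*

$$U_n=\frac1{\sqrt n}\sum_{i=1}^n\chi(x_i),\qquad U_n'=\frac1{\sqrt n}\sum_{i=1}^n(\omega_i-1)\chi(x_i).$$

*Then, in $L^2(\mathbb P^*)$,*

$$\sqrt n\,(l_{\hat\theta_n}-l_{\theta^*})=-\langle U_n,\chi\rangle+o_P(1),\qquad \sqrt n\,(l_{\tilde\theta_n}-l_{\hat\theta_n})=-\langle U'_n,\chi\rangle+o_P(1). \tag{3}$$

*Up to $o_P(1)$ terms,*

$$n\mathcal E_n(\theta^*)=\tfrac12\|U_n\|^2,\qquad n\mathcal E_n(\tilde\theta_n)=\tfrac12\|U_n'\|^2,\qquad n\mathcal E(\tilde\theta_n)=\tfrac12\|U_n+U_n'\|^2. \tag{4}$$

*The law of $U_n$, and almost surely the law of $U_n'$ given the data, converge weakly to $N(0,\Sigma)$, where $\Sigma$ is the covariance operator of $\chi$.*

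By (3), the posterior fluctuates around the estimator exactly as the estimator fluctuates around its target. For the MMD loss, $l_\theta$ equals $-2\mu_\theta$ up to a constant, so this is a statement about the fitted mean embedding.

The last identity in (4) gives the limit law of the generalisation error. When $\inf_\theta\mathrm{MMD}(\mathbb P^*,\mathbb P_\theta)>0$, the excess MMD of a posterior draw is therefore $O_P(1/n)$. The worst-case bound of Dellaporta et al. (2022) is of order $1/\sqrt n$.

### 4.2 Frequentist Coverage

**Corollary 5.** *Let $\delta\in(0,1)$ and let $\Theta^*$ be the set of all population minimisers. For almost every $\mathbb P^*$,*

$$\liminf_{n\to\infty}\Pr\big(\Theta^*\subset\mathcal C_n(\eta)\big)\ge1-\delta\qquad\text{for every }\eta>0.$$

*If $\Sigma\ne0$, then $\Pr(\Theta^*\subset\mathcal C_n(0))\to1-\delta$.*

The case $\Sigma=0$ means that the fit converges faster than $1/\sqrt n$, as happens for finite models. It is excluded as soon as the model contains a single curve $t\mapsto l_{\theta(t)}$, $|t|<1$, that passes through $l_{\theta^*}$ at $t=0$ and is twice differentiable there in $L^2(\mathbb P^*)$ with nonzero velocity (Appendix B.6).

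### 4.3 Inference on the Parameter

Theorem 4 concerns the fitted loss function because $\theta$ need not be identified. Its exceptional set may also contain the well-specified distributions. A random penalty, drawn once and then held fixed, addresses both points at the price of a small change of target.

**Theorem 6.** *Let $\Theta\subset\mathbb R^{d'}$ be bounded, let $\tau>0$, and let $\xi'\sim N(0,I_{d'})$ be independent of $W$. Run the method with the loss*

$$l^\tau(x,\theta)=l(x,\theta)+\tau\,\mathbb P_0(Wl_\theta)-\tau\langle\xi',\theta\rangle.$$

*For every $\mathbb P^*$ as in Standing Assumption 3 and almost every $(W,\xi')$, the conclusions of Theorem 4 and Corollary 5 hold for $l^\tau$. The population minimiser $\theta^\tau$ is unique. The law of $\sqrt n(\hat\theta_n-\theta^\tau)$ and, in probability, the posterior law of $\sqrt n(\tilde\theta_n-\hat\theta_n)$ converge weakly to the same centred, possibly degenerate, Gaussian distribution.*

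*Under the original loss, $\mathcal E(\theta^\tau)\le K\tau$, where $K<\infty$ depends on $(W,\xi')$ but not on $\tau$ or $\mathbb P^*$.*

### 4.4 Sharpness

The threshold $s>d$ in Proposition 2 cannot be lowered, under any notion of "almost every" for which nonempty open sets are not negligible.

**Theorem 7.** *Let $0<s<d$ and $\alpha=0$, and use exact minimisers. There are a loss on $[0,1]^d$ with $\sup_\theta\|l_\theta\|_{C^s}<\infty$ and a sequence $n_i\to\infty$ with the following property. For every $\mathbb P^*$ with Lebesgue density in $[1/2,2]$, the minimiser $\theta^*$ is unique, and*

$$\Pr\big(\theta^*\in\mathcal C_{n_i}(\eta)\big)\to0\qquad\text{for all }\delta\in(0,1),\ \eta\ge0.$$

For $d/2<s<d$, these losses form a Donsker class. The posterior then reproduces the fluctuations of the whole objective function at scale $1/\sqrt n$, and its credible sets still fail.

## 5 EXAMPLES

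**G-and-k distribution.** On a bounded parameter set, the output of this simulator is bounded by a fixed polynomial in a standard normal variable. Case 2 of Proposition 2 therefore applies. The parameter set may include values for which the simulator is not monotone in the noise or the parameters are not identified.

**Generative networks.** Case 1 applies to any collection of networks with outputs in a fixed bounded set. There is no restriction on width, depth or activation function.

**Mixtures.** For data in $[0,1]^d$, the log-densities of unit-variance Gaussian mixtures with means in a fixed compact set have uniformly bounded derivatives of each order. Case 3 thus covers the weighted likelihood bootstrap for such mixtures, with any number of components.

**Ties.** An exceptional set is unavoidable. Suppose that a two-point model has a population tie, with a loss difference of positive variance. The posterior mass of the empirical loser is asymptotically uniform on $(0,1/2)$. For $\delta<1/2$, the probability of covering both minimisers then tends to $1-2\delta$.

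## 6 CONCLUSION

At almost every data-generating distribution, the MMD posterior bootstrap is calibrated without any regularity of the simulator. The kernel alone supplies the smoothness that is needed.

The limits are pointwise in $\mathbb P^*$, and convergence may be slow near the exceptional set. They also presuppose that the optimisation and simulation errors are $o_P(1/n)$. Rates for the coverage error, the analogous theory for local minimisers, and the endpoint $s=d$ remain open.

### References

- Andrews, D. W. K. (2000). Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. *Econometrica* 68.
- Asplund, E. (1973). Differentiability of the metric projection in finite-dimensional Euclidean space. *Proc. Amer. Math. Soc.* 38.
- Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.
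- Bogachev, V. I. and Goldys, B. (2006). Second derivatives of convex functions in the sense of A. D. Aleksandrov on infinite-dimensional spaces with measure. *Math. Notes* 79.
- Borwein, J. M. and Noll, D. (1994). Second order differentiability of convex functions in Banach spaces. *Trans. Amer. Math. Soc.* 342.
- Briol, F.-X., Barp, A., Duncan, A. B. and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
- Carl, B. (1997). Metric entropy of convex hulls in Hilbert spaces. *Bull. London Math. Soc.* 29.
- Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2020). Bootstrap-based inference for cube root asymptotics. *Econometrica* 88.
- Chen, X., Christensen, T. M. and Tamer, E. (2018). Monte Carlo confidence sets for identified sets. *Econometrica* 86.
- Cheng, G. and Huang, J. Z. (2010). Bootstrap consistency for general semiparametric M-estimation. *Ann. Statist.* 38.
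- Davis, D., Drusvyatskiy, D. and Jiang, L. (2024). Asymptotic normality and optimality in nonsmooth stochastic approximation. *Ann. Statist.* 52.
- Dellaporta, C., Knoblauch, J., Damoulas, T. and Briol, F.-X. (2022). Robust Bayesian inference for simulator-based models via the MMD posterior bootstrap. *AISTATS*.
- Drusvyatskiy, D., Ioffe, A. D. and Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26.
- Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.
- Fong, E., Lyddon, S. and Holmes, C. (2019). Scalable nonparametric sampling from multimodal posteriors with the posterior bootstrap. *ICML*.
- Garsia, A. M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. *J. Math. Mech.* 14.
- Hunt, B. R., Sauer, T. and Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27.
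- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lyddon, S., Walker, S. and Holmes, C. (2018). Nonparametric learning from Bayesian models with randomized objective functions. *NeurIPS*.
- Lyddon, S., Holmes, C. and Walker, S. (2019). General Bayesian updating and the loss-likelihood bootstrap. *Biometrika* 106.
- Pompe, E. (2021). Introducing prior information in weighted likelihood bootstrap with applications to model misspecification. arXiv:2103.14445.
- Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. *Ann. Statist.* 43.
- Takatsu, K. and Kuchibhotla, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.
- Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.

# Supplementary Material

Appendix A fixes notation and states the published results that we use. Appendix B contains the proofs.

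## A NOTATION

We write $N(T,\|\cdot\|,\epsilon)$ for covering numbers. The letter $K$ denotes finite constants that may change from line to line but never depend on $n$, $m$ or $r$. We write $\Pi_m$ for the projection onto $E_m=\mathrm{span}(e_1,\dots,e_m)$, and $\Pi_m^\perp=I-\Pi_m$. If $\mathcal H$ is finite-dimensional, then $\Pi_m=I$ for large $m$.

**(T1) Alexandrov's theorem** (Evans and Gariepy, 1992, §6.4). A convex function $\mathbb R^m\to\mathbb R$ has a second-order Taylor expansion at Lebesgue-almost every point.

**(T2) Dudley's bound** (Ledoux and Talagrand, 1991, Theorem 11.17). For $T\subset\mathcal H$,

$$\mathbb E\sup_{t\in T}\sum_j\xi_j\langle t,e_j\rangle\le K\int_0^{\operatorname{diam}T}\sqrt{\log N(T,\|\cdot\|,\epsilon)}\,d\epsilon .$$

If $T$ is small, this bound is finite. Applied to $\Pi_m^\perp T$, it tends to zero, because $T$ is totally bounded. Together with the Itô–Nisio theorem, this gives the uniform convergence of the series for $W$.

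**(T3) Chaining** (Talagrand, 2014, Theorems 2.2.23 and 2.4.1, with the entropy bound for $\gamma_1$). Let $d_1$ be a pseudometric on $T$, and let $d_2$ be the canonical distance of a centred Gaussian process $X'$. Suppose that a separable centred process $X$ satisfies $\Pr(|X_s-X_t|>\sqrt u\,d_2(s,t)+u\,d_1(s,t))\le2e^{-u}$ for all $u>0$. Then

$$\mathbb E\sup_{s,t}|X_s-X_t|\le K\Big(\mathbb E\sup_tX'_t+\int_0^\infty\log N(T,d_1,\epsilon)\,d\epsilon\Big).$$

**(T4) Dual Sudakov inequality** (Ledoux and Talagrand, 1991, §3.3). If $T$ is small, the unit ball of $\mathcal H$ can be covered by $\exp(K\epsilon^{-2})$ balls of radius $\epsilon$ in the seminorm $u\mapsto\sup_{t\in T}|\langle t,u\rangle|$.

**(T5) Convex hulls** (Carl, 1997). If $N(T,\|\cdot\|,\epsilon)$ grows at most polynomially in $1/\epsilon$, then the closed convex hull of $T$ is small.

## B PROOFS

The optimal value of the objective is a concave function of $\mathbb Pa$. Alexandrov's theorem controls it in any finite number of directions. We show that the remaining directions are negligible at all scales simultaneously, first for Gaussian noise and then for sampling and posterior noise.

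### B.1 Reduction to a Convex Function

Outside a $\mathbb P_0$-null set, $a-\mathbb P_0a$ lies in the closure of the range of $C$. Replace $\mathcal H$ by this subspace, $a$ and $b$ by the projections of $a-\mathbb P_0a$ and $b$, and $c$ by $c-\langle\mathbb P_0a,b\rangle$. This changes the loss only on that null set. We may therefore assume that $\mathbb P_0a=0$ and $Ce_j=\lambda_je_j$, with $\lambda_j>0$ and $\sum_j\lambda_j<\infty$.

For any bounded density $p$, we have $\operatorname{Var}_{\mathbb P^*}f\le\mathbb P^*(f-\mathbb P_0f)^2\le\|p\|_\infty\operatorname{Var}_{\mathbb P_0}f$. Hence

$$\operatorname{Cov}_{\mathbb P^*}(a)\preceq KC. \tag{5}$$

When $p=p_0+\tau W$, we also have

$$\mathbb P^*a=z_0+\tau\sum_j\lambda_j\xi_je_j,\qquad z_0=\mathbb P_0(p_0a). \tag{6}$$

Define the convex Lipschitz function

$$F(z)=\max_\theta\{\langle z,b(\theta)\rangle-c(\theta)\},$$

so that $\min_\theta\mathbb Pl_\theta=-F(\mathbb Pa)$. For an independent $Z\sim N(0,C)$, put

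$$M_m(z)=\sup_{t>0}\frac{\mathbb E_ZF(z+\sqrt t\,\Pi_m^\perp Z)-F(z)}t .$$

By Jensen's inequality, $M_m(z)$ is nonnegative and nonincreasing in $m$. Call $z$ **regular** if both of the following hold:

- $M_0(z)<\infty$ and $M_m(z)\to0$ as $m\to\infty$;
- for every $m$, the restriction of $F$ to $z+E_m$ has a second-order Taylor expansion at $z$.

From here on, we use only that $C$ is a positive, injective, trace-class operator satisfying (5).

### B.2 A Dimension-Free Maximal Inequality

The recursion in the next proof is adapted from Garsia's (1965) proof of the maximal ergodic theorem. A Gaussian comparison takes the place of an invariant measure.

**Lemma 8.** *Let $z=z_0+\tau\sum_j\lambda_j\xi_je_j$ for some $z_0\in\mathcal H$, and let*

$$w_m=\sup_{m'>m}\mathbb E\sup_{b\in B}\sum_{m<j\le m'}\xi_j\langle b,e_j\rangle .$$

*Then, for every $\Lambda>0$,*

$$\Pr\big(M_m(z)>\Lambda\big)\le\frac{w_m}{2\tau\Lambda}.$$

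*Consequently, $z$ is almost surely regular.*

*Proof.* Fix $J=\{m+1,\dots,m'\}$ and a step size $\Delta>0$. Let $Z_J$ be the projection of $Z$ onto the coordinates in $J$, let $\xi_J=\sum_{j\in J}\xi_je_j$, and define

$$SV(y)=\mathbb E_ZV(y+\sqrt\Delta\,Z_J).$$

Let $\mathcal V$ be the class of convex functions $V:\mathcal H\to\mathbb R$ such that $V(y+h)\le V(y)+\sup_{b\in B}\langle b,h\rangle$ for all $y,h$. It contains $F$ and is closed under $S$, finite maxima and addition of constants. By Jensen's inequality, $SV\ge V$ for $V\in\mathcal V$.

Compare the Gaussian vectors $z+\sqrt\Delta Z_J$ and $z+\frac\Delta{2\tau}\xi_J$. They have the same mean and independent coordinates. Their variances agree outside $J$, and for $j\in J$ they satisfy

$$\tau^2\lambda_j^2+\Delta\lambda_j\le\Big(\tau\lambda_j+\frac\Delta{2\tau}\Big)^2 .$$

The second vector is thus distributed as the first plus an independent centred Gaussian. For $V\in\mathcal V$, convexity gives

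$$\mathbb E\,SV(z)\le\mathbb E\,V\Big(z+\frac\Delta{2\tau}\xi_J\Big)\le\mathbb E\,V(z)+\frac{\Delta w_m}{2\tau}. \tag{7}$$

Now set

$$V_0=F,\qquad V_{i+1}=\max\{F,\;SV_i-\Lambda\Delta\}.$$

By induction, $V_i\in\mathcal V$, $V_{i+1}\ge V_i$ and $V_i\ge S^iF-i\Lambda\Delta$. Wherever $V_i>F$, we have

$$V_i=SV_{i-1}-\Lambda\Delta\le SV_i-\Lambda\Delta.$$

Apply Markov's inequality to the nonnegative variable $(SV_i-V_i)(z)$ and use (7). This gives

$$\Pr\big(V_i(z)>F(z)\big)\le\frac{w_m}{2\tau\Lambda}.$$

These events increase with $i$, and their union contains

$$\big\{\mathbb E_ZF(z+\sqrt t\,Z_J)-F(z)>\Lambda t\ \text{ for some }t\in\Delta\mathbb N\big\}.$$

Let $\Delta\downarrow0$ along powers of two, and then let $m'\to\infty$. The last events increase in both limits, in the second by Jensen's inequality. Since $F$ is Lipschitz, their union is $\{M_m(z)>\Lambda\}$. This proves the inequality.

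By (T2), $w_0<\infty$ and $w_m\to0$. As $M_m(z)$ is monotone in $m$, the first condition for regularity holds almost surely. Given $(\xi_j)_{j>m}$, the vector $\Pi_mz$ has a Lebesgue density on $E_m$. The second condition therefore follows from (T1) and Fubini's theorem. ∎

### B.3 The Objective Near a Regular Point

In Sections B.3–B.5, assume that $z=\mathbb P^*a$ is regular and that (5) holds. Write $M_m=M_m(z)$.

If $\theta^*$ is a population minimiser, then $b(\theta^*)$ is a subgradient of $F$ at $z$. Differentiability along each $E_m$ determines all of its coordinates. Hence $b^*=b(\theta^*)$ is the same for all minimisers, and so is $c(\theta^*)=\langle z,b^*\rangle-F(z)$. Put

$$v_\theta=b(\theta)-b^*,\qquad T_r=\{v_\theta:\mathcal E(\theta)\le r^2\},\qquad\rho(r)=\sup_{v\in T_r}\|v\|.$$

The pairs $(b,c)$ form a compact set. So $\rho$ is bounded, and uniqueness gives $\rho(r)\to0$ as $r\to0$. Direct calculation shows that

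$$l_\theta-l_{\theta^*}=\mathcal E(\theta)-\langle a-z,v_\theta\rangle. \tag{8}$$

Define the nonnegative convex functions

$$\Psi_n(h)=n\Big\{F\Big(z+\frac h{\sqrt n}\Big)-F(z)-\Big\langle b^*,\frac h{\sqrt n}\Big\rangle\Big\}=\max_\theta\big\{\sqrt n\langle v_\theta,h\rangle-n\mathcal E(\theta)\big\}. \tag{9}$$

**Lemma 9.** *For all $m\ge0$, $r>0$ and $\theta$,*

$$\mathbb E\sup_{v\in T_r}\langle v,\Pi_m^\perp Z\rangle\le2r\sqrt{M_m},\qquad\|C^{1/2}\Pi_m^\perp v_\theta\|^2\le8\pi M_m\,\mathcal E(\theta). \tag{10}$$

*There is a linear map $R:\bigcup_mE_m\to\ell^2$ such that $\Psi_n(h)\to\frac12\|Rh\|^2$ uniformly on bounded subsets of each $E_m$, and $\sum_j\lambda_j\|Re_j\|^2\le2M_0$.*

*Proof.* For every $t>0$, the definition of $F$ gives

$$\sqrt t\;\mathbb E\sup_{v\in T_r}\langle v,\Pi_m^\perp Z\rangle-r^2\le\mathbb EF(z+\sqrt t\,\Pi_m^\perp Z)-F(z)\le tM_m .$$

Optimising over $t$ proves the first bound. Since $0\in T_r$, for $r^2>\mathcal E(\theta)$ the expected supremum is at least

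$$\mathbb E\langle v_\theta,\Pi_m^\perp Z\rangle_+=\|C^{1/2}\Pi_m^\perp v_\theta\|/\sqrt{2\pi}.$$

Letting $r^2\downarrow\mathcal E(\theta)$ proves the second bound.

The Taylor expansions on the spaces $E_m$ define consistent positive semidefinite quadratic forms. Choose vectors $Re_j\in\ell^2$ with this Gram matrix. The convergence of $\Psi_n$ then restates the expansions. Finally, Fatou's lemma and Jensen's inequality give

$$\tfrac12\sum_{j\le m}\lambda_j\|Re_j\|^2\le\liminf_n\mathbb E\Psi_n(\Pi_mZ)\le\liminf_n\mathbb E\Psi_n(Z)\le M_0. \qquad ∎$$

Set $\chi_m(x)=R\Pi_m(a(x)-z)$. By (5),

$$\mathbb P^*\|\chi_{m'}-\chi_m\|^2\le K\sum_{m<j\le m'}\lambda_j\|Re_j\|^2 .$$

Thus $\chi_m$ converges in $L^2(\mathbb P^*;\ell^2)$ to a mean-zero limit. This limit is the function $\chi$ of Theorem 4.

### B.4 From Gaussian Noise to Sampling Noise

**Lemma 10.** *Let $G_n=n^{-1/2}\sum_{i=1}^n\zeta_i(a(x_i)-z)$, where either $\zeta_i=1$ for all $i$ or $\zeta_i=\omega_i$ for all $i$. For all $\beta\in\mathbb R$ and $\eta>0$,*

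$$\limsup_{n\to\infty}\Pr\big(\Psi_n(\beta\,\Pi_m^\perp G_n)>\eta\big)\le K|\beta|\sqrt{M_m/\eta}.$$

*Proof.* Let $\|u\|_A=\sup_x|\langle a(x)-z,u\rangle|$. Cover $\Pi_m^\perp T_r$ by $\exp(Kt^{-\gamma})$ Hilbert balls of radius $t$. By (T4), each can be covered by $\exp(Kt^2/\epsilon^2)$ balls of radius $\epsilon$ in $\|\cdot\|_A$. Taking $t=\epsilon^{2/(2+\gamma)}$ yields

$$\log N(\Pi_m^\perp T_r,\|\cdot\|_A,\epsilon)\le K\epsilon^{-2\gamma/(2+\gamma)}.$$

The exponent is less than one, and the diameter of this set is at most $K\rho(r)$. The integral of this entropy is therefore at most $K\rho(r)^\kappa$, where $\kappa=(2-\gamma)/(2+\gamma)>0$.

By (5), for integers $q\ge2$,

$$\mathbb E|\zeta_1\langle a(x_1)-z,u\rangle|^q\le K\,q!\,\|C^{1/2}u\|^2\,\|u\|_A^{q-2}.$$

Bernstein's inequality shows that $u\mapsto\langle u,G_n\rangle$ satisfies the hypothesis of (T3), with distances given by $K\|C^{1/2}\cdot\|$ and $K\|\cdot\|_A/\sqrt n$. Using (10) and $0\in T_r$, we obtain

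$$\mathbb E\sup_{v\in T_r}\sqrt n\,|\langle v,\Pi_m^\perp G_n\rangle|\le K\big(r\sqrt{nM_m}+\rho(r)^\kappa\big). \tag{11}$$

Let $r_j=2^j\sqrt{\eta/n}$. Suppose that $\Psi_n(\beta\Pi_m^\perp G_n)>\eta$. Take a maximiser $\theta$ in (9) and the least $j\ge0$ with $\mathcal E(\theta)\le r_j^2$. Then $\sqrt n\,|\beta\langle v_\theta,\Pi_m^\perp G_n\rangle|\ge4^{j-1}\eta$. By Markov's inequality and (11), the probability of the event is at most

$$K|\beta|\sum_{j\ge0}\frac{2^j\sqrt{\eta M_m}+\rho(r_j)^\kappa}{4^{j-1}\eta}.$$

The terms involving $\rho$ vanish as $n\to\infty$, by dominated convergence. ∎

### B.5 Theorem 4

Write $X_{n,m}\approx0$ if $\lim_m\limsup_n\Pr(|X_{n,m}|>\eta)=0$ for every $\eta>0$. Call a random sequence $(G_n,Y_n)$ in $\mathcal H\times\ell^2$ **admissible** if

$$\|G_n\|=O_P(1),\qquad\|Y_n-R\Pi_mG_n\|\approx0,\qquad\Psi_n(\beta\,\Pi_m^\perp G_n)\approx0\ \text{ for all }\beta\in\mathbb R.$$

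The first two conditions imply $\|Y_n\|=O_P(1)$. Admissibility is unaffected by changing $Y_n$ by $o_P(1)$. It is also preserved under linear combinations with $O_P(1)$ coefficients, because

$$\Psi_n(h+h')\le\Psi_n(2h)+\Psi_n(2h'),\qquad\Psi_n(\beta h)\le\Psi_n(Lh)+\Psi_n(-Lh)\quad(|\beta|\le L).$$

**Lemma 11.** *Let $(G_n,Y_n)$ and $(G_n',Y_n')$ be admissible. Suppose that $\theta_n$ attains the maximum in (9) at $h=G_n$ to within $o_P(1)$. Then, up to $o_P(1)$ terms,*

$$\Psi_n(G_n)=\tfrac12\|Y_n\|^2,\qquad\sqrt n\langle v_{\theta_n},G_n'\rangle=\langle Y_n,Y_n'\rangle,\qquad n\mathcal E(\theta_n)=\tfrac12\|Y_n\|^2 .$$

*Moreover, $\sqrt n(l_{\theta_n}-l_{\theta^*})=-\langle Y_n,\chi\rangle+o_P(1)$ in $L^2(\mathbb P^*)$.*

*Proof.* For $t\in(0,1)$, convexity gives

$$\Psi_n(G_n)\le(1-t)\,\Psi_n\Big(\frac{\Pi_mG_n}{1-t}\Big)+t\,\Psi_n\Big(\frac{\Pi_m^\perp G_n}t\Big),$$

$$\Psi_n\big((1-t)\Pi_mG_n\big)\le(1-t)\,\Psi_n(G_n)+t\,\Psi_n\Big(-\frac{1-t}t\,\Pi_m^\perp G_n\Big).$$

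Let $n\to\infty$ and then $m\to\infty$, using Lemma 9 and admissibility. This yields

$$\frac{1-t}2\|Y_n\|^2-o_P(1)\le\Psi_n(G_n)\le\frac1{2(1-t)}\|Y_n\|^2+o_P(1).$$

Letting $t\downarrow0$ proves the first identity.

Apply that identity also to $(G_n+tG_n',\,Y_n+tY_n')$, for fixed $t\in\mathbb R$. Since $\theta_n$ is a candidate in (9) at $G_n+tG_n'$,

$$t\sqrt n\langle v_{\theta_n},G_n'\rangle\le\Psi_n(G_n+tG_n')-\Psi_n(G_n)+o_P(1)=t\langle Y_n,Y_n'\rangle+\frac{t^2}2\|Y_n'\|^2+o_P(1).$$

Dividing by $t$ and letting $t\to0$ from both sides proves the second identity. The third follows from $n\mathcal E(\theta_n)=\sqrt n\langle v_{\theta_n},G_n\rangle-\Psi_n(G_n)+o_P(1)$.

Each constant sequence $(e_j,Re_j)$ is admissible, so $\sqrt n\langle v_{\theta_n},e_j\rangle=\langle Y_n,Re_j\rangle+o_P(1)$. For fixed $m$, it follows that

$$\sqrt n\langle a-z,\Pi_mv_{\theta_n}\rangle=\langle Y_n,\chi_m\rangle+o_P(1)\quad\text{in }L^2(\mathbb P^*).$$

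By (5) and (10), the squared $L^2(\mathbb P^*)$ norm of $\sqrt n\langle a-z,\Pi_m^\perp v_{\theta_n}\rangle$ is at most $KM_m\,n\mathcal E(\theta_n)\approx0$. Also $\chi_m\to\chi$ and $\sqrt n\,\mathcal E(\theta_n)=o_P(1)$. The last claim now follows from (8). ∎

*Proof of Theorem 4.* By (6) and Lemma 8, $z=\mathbb P^*a$ is regular for almost every $\mathbb P^*$. Uniqueness of the minimising loss function was shown in Section B.3.

Let $\hat G_n=\sqrt n(\mathbb P_na-z)$ and $G_n^\omega=n^{-1/2}\sum_i\omega_i(a(x_i)-z)$. The sequences $(\hat G_n,U_n)$ and $(G_n^\omega,U_n+U_n')$ are admissible. The first condition holds because $a$ is bounded, and the third is Lemma 10. For the second, the mean squared error is at most $2\,\mathbb P^*\|\chi-\chi_m\|^2$, uniformly in $n$.

Any sequence $(D_n,0)$ with $\|D_n\|=O_P(n^{-1/2})$ is also admissible. Indeed, on the event $\|D_n\|\le L/\sqrt n$,

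$$\Psi_n(\beta\,\Pi_m^\perp D_n)\le\sup_\theta\big\{|\beta|L\|v_\theta\|-n\mathcal E(\theta)\big\},$$

which tends to zero because $\rho$ is bounded and $\rho(r)\to0$.

For the posterior draw (1), put $\tilde G_n=\sqrt n(\mathbb Pa-z)$. Then

$$\tilde G_n=\frac n{\Omega_n}G_n^\omega+\frac{\sqrt n\,\omega_0}{\Omega_n}(\tilde{\mathbb P}a-z).$$

Since $\Omega_n/n\to1$, the sequence $(\tilde G_n,U_n+U_n')$ is admissible.

By (8), $\hat\theta_n$ and $\tilde\theta_n$ attain the maximum in (9) to within $o_P(1)$ at $\hat G_n$ and $\tilde G_n$ respectively. Lemma 11 gives (3) and the last identity in (4). For any $\theta$,

$$n\mathcal E_n(\theta)=\Psi_n(\hat G_n)-\sqrt n\langle v_\theta,\hat G_n\rangle+n\mathcal E(\theta).$$

At $\theta^*$, this equals $\frac12\|U_n\|^2+o_P(1)$. At $\tilde\theta_n$, it equals

$$\tfrac12\|U_n\|^2-\langle U_n+U_n',U_n\rangle+\tfrac12\|U_n+U_n'\|^2+o_P(1)=\tfrac12\|U_n'\|^2+o_P(1).$$

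This proves (4).

The limit of $U_n$ is the central limit theorem in $\ell^2$. For almost every data sequence, Lindeberg's theorem gives the same limit for each finite set of coordinates of $U_n'$. The conditional second moment of the remaining coordinates converges, by the strong law, to the corresponding tail of $\operatorname{tr}\Sigma<\infty$. This proves the conditional convergence in $\ell^2$. ∎

### B.6 Corollary 5

*Proof.* Almost surely, $\mathcal E_n$ is constant on $\Theta^*$. The coverage event is therefore $\{n\mathcal E_n(\theta^*)\le n\hat q_n+\eta\}$.

Let $U\sim N(0,\Sigma)$. By (4), $n\mathcal E_n(\theta^*)$ converges in law to $\frac12\|U\|^2$. By Markov's inequality, a jointly $o_P(1)$ term is also negligible given the data, in probability. So the posterior law of $n\mathcal E_n(\tilde\theta_n)$ has the same limit, in probability.

If $\Sigma\ne0$, the limiting distribution function is continuous and strictly increasing on $[0,\infty)$. Hence $n\hat q_n$ converges in probability to its $(1-\delta)$-quantile, and both claims follow. If $\Sigma=0$, then $n\mathcal E_n(\theta^*)\to0$ in probability, and the coverage tends to one for every $\eta>0$. ∎

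To verify the criterion stated after the corollary, let $f\neq0$ be the velocity of the curve and put $\theta_n=\theta(n^{-1/2})$. Optimality of $\theta^*$ gives $\mathbb P^*f=0$ and $n\mathcal E(\theta_n)=O(1)$. Then

$$n\mathcal E_n(\theta^*)\ge n\mathbb P_n(l_{\theta^*}-l_{\theta_n})=-\sqrt n\,\mathbb P_nf-O(1)+o_P(1).$$

The left side is therefore not $o_P(1)$, so $\Sigma\ne0$.

### B.7 Theorem 6

*Proof.* After the reduction in Section B.1, $\mathbb P_0(Wl_\theta)=-\langle u,b(\theta)\rangle$ with $u=\sum_j\lambda_j\xi_je_j$. Thus $l^\tau$ satisfies Standing Assumption 1 on $\mathcal H\oplus\mathbb R^{d'}$, with

$$a^\tau(x)=(a(x)+\tau u,\;\tau\xi'),\qquad b'(\theta)=(b(\theta),\theta).$$

We add limit points in this larger space, so each of them carries a parameter value. The function $F$ built from $(b',c)$ does not depend on $(W,\xi')$.

Take $C'=C\oplus I$, listing the new basis vectors $e_1',\dots,e'_{d'}$ first. Then (5) holds for $a^\tau$ and $C'$. Also $\mathbb P^*a^\tau$ has the form required in Lemma 8, with $z_0=(\mathbb P^*a,0)$. It is therefore almost surely regular, and Sections B.3–B.6 apply. Uniqueness of $b'(\theta^\tau)$ gives uniqueness of $\theta^\tau$.

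Apply Lemma 11 with the constant sequences $(e_j',Re_j')$. It gives

$$\sqrt n(\hat\theta_n-\theta^\tau)_j=\langle U_n,Re_j'\rangle+o_P(1),\qquad\sqrt n(\tilde\theta_n-\hat\theta_n)_j=\langle U_n',Re_j'\rangle+o_P(1),$$

and hence the common Gaussian limit. Finally, $\mathcal E(\theta^\tau)$ is at most the oscillation of the penalty, which is at most $\tau(\|u\|\operatorname{diam}B+|\xi'|\operatorname{diam}\Theta)$. ∎

### B.8 Proposition 2

*Proof. Case 1.* Take $\mathcal H=\mathcal H_k$, $a(x)=k(x,\cdot)$, $b(\theta)=2\mu_\theta$ and $c(\theta)=\|\mu_\theta\|^2_{\mathcal H_k}$. The map $a$ is Hölder continuous, so $A$ has polynomial covering numbers. The set $B$ lies in twice the closed convex hull of $A$, which is small by (T5).

*Case 2.* Let $g(x)=(1+|x|^2)^{\nu/4}$, and let $\mathcal H$ be the Sobolev space $H^r(\mathbb R^d)$ for an integer $r>d/2+1$. The representer $\varepsilon_x$ of evaluation at $x$ is bounded and Lipschitz in $x$. Keep $c$ as above and set

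$$a(x)=\frac{\varepsilon_x}{g(x)},\qquad b(\theta)=2g\mu_\theta=2\int\psi(y)\,g(y)^2\,\mathbb P_\theta(dy),\qquad\psi(y)=\frac{g(\cdot)\,k(\cdot,y)}{g(y)^2}.$$

Each derivative of $g$ is bounded by a multiple of $g$, and $g(x)\le Kg(y)g(x-y)$. Hence $a$ and $\psi$ are Lipschitz maps into $\mathcal H$, with $\|a(y)\|+\|\psi(y)\|\le K/g(y)$. Both ranges thus have polynomial covering numbers. By the moment condition, $B$ lies in a fixed multiple of the closed convex hull of $\psi(\mathbb R^d)\cup\{0\}$. Now apply (T5).

*Case 3.* Choose $r>d/2$ and $s'<s$ with $s'-r>d/2$. Take $\mathcal H=H^r([0,1]^d)$, $a(x)=\varepsilon_x$, $b(\theta)=-l_\theta$ and $c=0$. By Sobolev embedding, $a$ is Hölder continuous. The set $B$ is bounded in $H^{s'}$, so its log-covering numbers in $H^r$ are $O(\epsilon^{-d/(s'-r)})$ (Birman and Solomjak, 1967). This exponent is less than two. ∎

### B.9 Theorem 7

*Proof.* Choose $s/d<\sigma<\beta<1$. Let $m_i=2^{d\cdot i!}$ and $n_i=\lceil m_i^\beta\rceil$, and let $\mathcal D_i$ be the partition of $[0,1]^d$ into $m_i$ equal cubes. Fix a smooth $\varphi$ with compact support in $(0,1)^d$, values in $[0,1]$ and $\int\varphi\ge1/2$. Write $\varphi_Q$ for its rescaled copy on a cube $Q$. The parameter has one coordinate $\theta_Q\in\{0,1\}$ for each cube, and

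$$l(x,\theta)=\sum_im_i^{-\sigma}\sum_{Q\in\mathcal D_i}\theta_Q\Big(\frac3{m_i}-\varphi_Q(x)\Big).$$

Level $i$ has $C^s$ norm at most $Km_i^{s/d-\sigma}$, which is summable. Since $\mathbb P^*\varphi_Q\le2/m_i$, the unique minimiser is $\theta^*=0$. The objective separates over cubes, so

$$\mathcal E_n(\theta)=\sum_im_i^{-\sigma}\sum_{Q\in\mathcal D_i}\Big|\mathbb P_n\varphi_Q-\frac3{m_i}\Big|\,\mathbf 1\{\theta_Q\ne\hat\theta_Q\}.$$

Take $n=n_i$. Compare $\theta^*$ with the parameter that switches on exactly the occupied cubes of $\mathcal D_i$. This gives

$$m_i^\sigma\mathcal E_n(\theta^*)\ge\sum_{Q\in\mathcal D_i}\mathbb P_n\varphi_Q-\frac{3n}{m_i}\ge\frac14-o_P(1). \tag{12}$$

We now show that $m_i^\sigma\mathcal E_n(\tilde\theta_n)\to0$ in probability, treating three ranges of levels.

*Levels below $i$.* For both the empirical measure and the posterior draw, the mean squared deviation from $\mathbb P^*\varphi_Q$ is at most $2\mathbb P^*(Q)/n$. By Chebyshev's inequality, with probability at least $1-4i\,m_{i-1}^2/n\to1$, all these deviations are smaller than $1/m_{i-1}$. Then $\hat\theta_Q=\tilde\theta_Q=0$ on all these cubes, and they contribute nothing.

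*Levels above $i$.* These contribute at most $4\sum_{i'>i}m_{i'}^{-\sigma}=o(m_i^{-\sigma})$.

*Level $i$.* A cube with $\tilde\theta_Q=1$ and $\hat\theta_Q=0$ must be occupied, and it contributes at most $3/m_i$ to the inner sum. A cube with $\tilde\theta_Q=0$ and $\hat\theta_Q=1$ contributes at most $\mathbb P_n\varphi_Q$, and each observation $x_j$ in it satisfies $(\omega_j/\Omega_n)\varphi_Q(x_j)\le3/m_i$. The inner sum is therefore at most

$$\frac{3n}{m_i}+\frac1n\sum_{j=1}^n\min\Big\{1,\frac{3\Omega_n}{m_i\omega_j}\Big\}.$$

This tends to zero in mean, because $n/m_i\to0$.

It follows that $m_i^\sigma\hat q_n\to0$ in probability. Also $m_i^\sigma\eta/n\to0$, since $\sigma<\beta$. Comparing with (12) shows that $\Pr(\theta^*\in\mathcal C_n(\eta))\to0$ along $n=n_i$. ∎

The condition $\sigma<\beta$ was used only for the slack $\eta/n$. Taking $\sigma>1$ instead gives a loss covered by case 3 of Proposition 2 for which $\mathcal C_{n_i}(0)$ has vanishing coverage. The slack in Corollary 5 therefore cannot in general be dropped when $\Sigma=0$.
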